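# How Many Features Can High Resolution Pursuit Resolve?

Claude

*Autonomous unpublished manuscript*

## Abstract

High resolution pursuit (HRP) ranks each dictionary element by the worst of a family of local correlations. It was proposed as a way to obtain the sparsity preserving decompositions of basis pursuit at the cost of matching pursuit. This paper determines how far that principle can go when the dictionary and the families may be designed freely. We construct dictionaries of $N$ elements in dimension $P=O(n^{3/2}\log^2N)$, with $O(\log N)$ families per element, on which HRP converges exponentially to the true coefficients of every $n$-term signal, while absent elements always have similarity zero. The families are exponentially large, but a step costs no more, in order, than a directly computed matching pursuit step. Conversely, on any real dictionary of at least $2P$ elements with $L$ families per element, this behavior forces $n=O(P^{2/3}+\sqrt{P\log L})$. The exponent $2/3$ is therefore optimal. It lies strictly between the exponent $1/2$ of the coherence guarantees for matching pursuit and the exponent $1$ of basis pursuit. With a single family per element we reach the exponent $3/5$, and we leave open whether that is optimal.

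## 1 Introduction

Adaptive approximation represents a signal $f\in\mathbb R^P$ as a combination

$$f=\sum_{\gamma=1}^N x_\gamma g_\gamma \tag{1}$$

of unit vectors, or atoms, from a redundant dictionary. In feature extraction each term of (1) is read as a part of an object. An atom that was not used to synthesize the signal is then a false feature, even if it lowers the approximation error.

Matching pursuit (MP) [14] is fast, but it can select false features. Basis pursuit (BP) [4] is more reliable, but it solves a global optimization problem. Jaggi, Karl, Mallat and Willsky [11] introduced high resolution pursuit to combine the merits of the two. HRP attaches a family of test functions to each atom and credits the atom only with the weakest response in its family. Their examples place HRP between MP and BP, and they prove that its residuals converge. They do not give a guarantee that it finds the right atoms.

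We ask how many atoms a signal may contain before this principle must fail. The signs, amplitudes and positions of the atoms are arbitrary. The dictionary and the families may be designed, and an atom may be given several families. There are three results.

1. With $\lceil\log_2N\rceil$ families per atom, there are dictionaries in dimension $O(n^{3/2}\log^2N)$ on which HRP recovers every $n$-term signal. It never selects a false atom and never overshoots a coefficient (Theorem 1).
2. With one family per atom, which is the algorithm exactly as stated in [11], the same holds for dictionaries of $n^2$ atoms in dimension $O(n^{5/3}\log n)$ (Theorem 2).
3. Suppose $N\ge2P$, each atom has at most $L$ families, HRP never stalls on an $n$-term signal, and absent atoms have similarity zero. Then $n=O(P^{2/3}+\sqrt{P\log L})$, however large the families are (Theorem 3). If only the top-ranked atom must be correct, the bound persists up to logarithms, provided the tests have polynomially bounded norm and the dictionary contains sufficiently many (order $P\log P$) separated atoms (Theorem 4).

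Thus worst local fit takes a greedy pursuit past the square-root range by a power of the dimension. Under the hypotheses of the third result, it cannot match BP without a nearly exponential number of families. The positive results concern dictionaries built for the purpose, and make no claim about B-splines or wavelet packets.

Section 2 reviews what is known for MP and BP. Section 3 defines HRP and gives a criterion for convergence to the true coefficients. Sections 4 and 5 contain the constructions, and Section 6 the converse theorems. Section 7 counts operations.

## 2 Sparse Approximation of Signals

All vectors are real, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes an absolute constant unless stated otherwise. Let $D$ be the $P\times N$ matrix with columns $g_\gamma$, so that (1) reads $f=Dx$. A vector is $n$-sparse if it has at most $n$ nonzero entries. We write $D_T$ for the columns indexed by $T$.

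### 2.1 Matching Pursuit

MP selects the atom with the largest correlation with the residual. If the coherence $\mu=\max_{\gamma\ne\delta}|\langle g_\gamma,g_\delta\rangle|$ satisfies $(2n-1)\mu<1$, then MP and its orthogonal variant select only true atoms of an $n$-term signal [10, 21]. For $N\ge2P$, the Welch bound [22] confines this guarantee to $n=O(\sqrt P)$. For random partial Fourier dictionaries, uniformly correct selection at nearly linear sparsity is known to fail [18].

The correlation may be replaced by a designed linear test [20]. The square-root limit reappears for the verifiable linear conditions of Juditsky and Nemirovski [12] and for the linear and thresholded linear probes of Garg, Kleinberg and Peng [8]. These are the closest precedents for Section 6. They concern one linear functional per atom, whereas HRP may use arbitrarily many.

### 2.2 Basis Pursuit

BP minimizes $\|x\|_1$ subject to $Dx=f$. On suitable dictionaries it recovers every $n$-sparse vector with $P=O(n\log N)$ [3]. Some greedy methods do as well [17, 23], but they may select false atoms and correct for them later. A measurement count of order $n^{3/2}$ also occurs in one-bit support recovery [16], where false positives are allowed.

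We use three standard facts. In the first two, $2\le s\le N$.

**Fact 1** (random sign matrices; see [7, Chapter 9]). For $0<\varepsilon<1$ there is a matrix $A$ with $N$ unit columns and $O(\varepsilon^{-2}s\log N)$ rows such that $\|A_T^\top A_T-\mathrm{Id}\|\le\varepsilon$ whenever $|T|\le s$.

**Fact 2** (expander matrices [1]). There is a matrix $Z$ with $N$ columns and $O(s\log N)$ rows such that $\frac12\|y\|_1\le\|Zy\|_1\le\|y\|_1$ for all $s$-sparse $y$. Every column has the same number $d$ of nonzero entries, all equal to $1/d$.

**Fact 3** ([6]). For every $k$ there is a matrix $\Theta$ with $O(k)$ rows such that $\|v\|\le\|\Theta v\|_1\le2\|v\|$ for all $v\in\mathbb R^k$.

## 3 High Resolution Pursuit

A *family* for $g_\gamma$ is a finite set $I\subset\mathbb R^P$ that contains $g_\gamma$ and whose members, the *tests*, satisfy $\langle h,g_\gamma\rangle=1$. The similarity is

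$$S(f,I)=\begin{cases}\min_{h\in I}\langle f,h\rangle&\text{if all }\langle f,h\rangle>0,\\ \max_{h\in I}\langle f,h\rangle&\text{if all }\langle f,h\rangle<0,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

This is the measure in equations (11)–(13) of [11], with the normalization absorbed into the tests. For general dictionaries, [11] leaves the choice of the family open, and we place no further restriction on it.

Three properties follow at once. The function $S(\cdot,I)$ is continuous. It satisfies $|S(f,I)|\le|\langle f,g_\gamma\rangle|$. For $\sigma=\pm1$, the set $\{f:\sigma S(f,I)>0\}$ is convex.

We allow up to $L$ families per atom, which amounts to listing the atom $L$ times in the dictionary. Starting from $R^0f=f$, HRP chooses an atom $g_\gamma$ and one of its families $I$ to maximize $|S(R^mf,I)|$, and sets

$$R^{m+1}f=R^mf-S(R^mf,I)\,g_\gamma. \tag{3}$$

We distinguish three levels of success. Each is a requirement on every nonzero $n$-sparse $x$.

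* HRP is **$n$-selective** if the largest value of $|S(Dx,I)|$ is nonzero and is attained by an atom with $x_\gamma\ne0$.
* HRP is **$n$-faithful** if some $S(Dx,I)$ is nonzero, and $S(Dx,I)=0$ for all families of all atoms with $x_\gamma=0$.
* HRP **resolves $n$ atoms** if

$$S(Dx,I)\text{ lies between }0\text{ and }x_\gamma\quad\text{for every }\gamma\text{ and every family }I\text{ of }g_\gamma, \tag{4}$$

$$\max_{\gamma,I}|S(Dx,I)|\ge\frac{\|x\|}{4\sqrt n}. \tag{5}$$

Each level implies the preceding one. Faithfulness means that any search that returns a nonzero similarity returns a true atom. This matters when the maximization is only approximate, as in the implementation in [11]. Our constructions reach the strongest level, and our converse theorems assume only the weaker two.

### 3.1 Convergence to the True Coefficients

**Lemma 1.** *Suppose HRP resolves $n$ atoms, and let $f=Dx$ with $x$ $n$-sparse. Then every nonzero step uses an atom in the support of $x$, with the sign of its true coefficient. If $x^m$ is $x$ minus the coefficients accumulated in $m$ steps, then*

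$$\|x^m\|^2\le\Big(1-\frac1{16n}\Big)^m\|x\|^2. \tag{6}$$

**Proof.** We have $R^mf=Dx^m$. By (4), a step moves one entry of $x^m$ toward zero without crossing zero. Hence $x^m$ stays $n$-sparse and its entries do not change sign. A step of size $S$ lowers $\|x^m\|^2$ by $2Sx^m_\gamma-S^2\ge S^2$. Now apply (5). □

This behavior is stable under noise. Suppose all tests have norm at most $H$, let $f=Dx+e$, and suppose $H\|e\|\le\varepsilon$ with $\varepsilon>0$. The noise changes each similarity by at most $\varepsilon$. Stop as soon as all similarities have modulus at most $3\varepsilon$. Until then, the selected atom has $x^m_\gamma$ of the same sign as $S$ and $|x_\gamma^m|\ge2|S|/3$. It is therefore a true atom, and $\|x^m\|^2$ drops by at least $S^2/3$. So the algorithm stops, and (5) then gives $\|x^m\|\le16\sqrt n\,\varepsilon$.

To build families, we pair a linear estimate $\ell$ of a coefficient with a convex bound $V$ on its error. The tests will mark out the resulting error interval. Call a seminorm *polyhedral* if it is the maximum of a finite symmetric set of linear functionals. Write $x^{(\gamma)}$ for $x$ with its entry $\gamma$ set to zero.

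**Lemma 2.** *Let $2\le n\le N$, and let $M$ be a $P_0\times N$ matrix with unit columns $M_\gamma$. Suppose each $\gamma$ has $L$ pairs $(\ell,V)$, consisting of a linear functional and a polyhedral seminorm on $\mathbb R^{P_0}$, with the following properties.*

*(a) $\ell(M_\gamma)=1$, $V(M_\gamma)\le\frac12$, and $|\ell(My)|\le V(My)$ for all $n$-sparse $y$ with $y_\gamma=0$.*

*(b) For a nonzero $n$-sparse $x$, call $\gamma$ blocked if $|x_\gamma|\ge\|x\|/(2\sqrt n)$ and $V(Mx^{(\gamma)})>|x_\gamma|/8$ for all its pairs. Then the sum of $x_\gamma^2$ over blocked $\gamma$ is at most $\|x\|^2/4$.*

*Then there is a dictionary of $N$ atoms in dimension $P_0+O(n\log N)$, with coherence at most $1/4$ and $L$ families per atom, on which HRP resolves $n$ atoms. If every $|\ell|$ and $V$ is bounded by $H_0\|\cdot\|$, the tests have norm at most $4H_0\sqrt{8n}$.*

**Proof.** Take $A$ from Fact 1 with $s=n$ and $\varepsilon=1/8$. Put $\eta^2=1/(8n)$ and

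$$g_\gamma=\big(\sqrt{1-\eta^2}\,A_\gamma,\ \eta M_\gamma\big).$$

These are unit vectors. For $|T|\le n$,

$$\|D_T^\top D_T-\mathrm{Id}\|\le\tfrac18+\eta^2n=\tfrac14, \tag{7}$$

which also bounds the coherence.

Let $f'$ denote the second block of $f$ divided by $\eta$. Given a pair $(\ell,V)$ of $\gamma$ with $V=\max_{w\in W}w$, form the family consisting of $g_\gamma$ and the functionals

$$f\mapsto\ell(f')+2w\big(f'-\ell(f')M_\gamma\big),\qquad w\in W.$$

Each takes the value $1$ at $g_\gamma$. Each has norm at most $4H_0/\eta$, because $|w(M_\gamma)|\le1/2$. The smallest and largest of their values at $f$ are

$$\ell(f')\pm2V\big(f'-\ell(f')M_\gamma\big). \tag{8}$$

Let $f=Dx$ and $r=Mx^{(\gamma)}$. Then (8) equals $x_\gamma+\ell(r)\pm2V(r-\ell(r)M_\gamma)$. By (a) and the triangle inequality,

$$|\ell(r)|\le V(r)\le2V\big(r-\ell(r)M_\gamma\big)\le3V(r).$$

The two values (8) therefore enclose $x_\gamma$, which proves (4). They also lie within $4V(r)$ of $x_\gamma$.

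To prove (5), discard three sets of indices from the support of $x$:

* those with $|x_\gamma|<\|x\|/(2\sqrt n)$;
* the blocked ones;
* those with $|\langle f,g_\gamma\rangle-x_\gamma|>|x_\gamma|/2$.

Each set carries at most a quarter of $\|x\|^2$, by sparsity, (b) and (7) respectively. Some index $\gamma$ remains. For one of its families, all test values lie within $|x_\gamma|/2$ of $x_\gamma$. Hence $|S|\ge|x_\gamma|/2\ge\|x\|/(4\sqrt n)$. □

## 4 HRP with Windowed Dictionaries

In this construction the signal is divided into short windows, and each atom is active in $L$ of them. Apart from the atom itself, each family looks at just one window. A window has two parts. The first estimates a coefficient, with an error of order $n^{-1/2}$ times the total amplitude of the other atoms present there. The second measures that amplitude. A crowded window thus reports that it is unreliable, while a window holding about $\sqrt n$ comparable atoms is still usable.

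The assignment of atoms to windows is by hashing, an idea familiar from data stream sketches such as [5].

**Lemma 3.** *Let $N\ge2$ and $B=\lceil N^{2/L}\sqrt n\,\rceil$. There are maps $\pi_1,\dots,\pi_L:\{1,\dots,N\}\to\{1,\dots,B\}$ with the following property. For every integer $1\le u\le\sqrt n/8$ and all sets $U_1,\dots,U_L$ of size at most $u$, fewer than $5u$ indices $\gamma$ satisfy $\pi_j(\gamma)\in U_j$ for every $j$.*

**Proof.** Choose all values independently and uniformly. It suffices to treat sets of size exactly $u$. Since $u/B\le N^{-2/L}/8$, the probability of failure for a given $u$ is at most

$$\binom Bu^{L}\binom N{5u}\Big(\frac uB\Big)^{5uL}\le\Big[N^5\big(e(u/B)^4\big)^L\Big]^u\le N^{-3u}.$$

The sum over $u\ge1$ is less than $1$. □

**Theorem 1.** *For all $2\le n\le N$ and $L\ge1$, there is a dictionary of $N$ atoms with $L$ families per atom, in dimension*

$$P=O\big(L\,N^{2/L}\,n^{3/2}\log N\big),$$

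*on which HRP resolves $n$ atoms. In particular, $L=\lceil\log_2N\rceil$ gives $P=O(n^{3/2}\log^2N)$. The coherence is at most $1/4$, and the tests have norm at most $16P$.*

**Proof.** Put $\beta=1/(256\sqrt n)$. Fact 1 with $s=2$ gives unit vectors $b_\gamma$ in dimension $O(n\log N)$ with $|\langle b_\gamma,b_\delta\rangle|\le\beta$ for $\gamma\ne\delta$. Take $Z$ from Fact 2 with $s=n$.

The matrix $M$ has $LB$ windows, indexed by $(j,k)$ with $j\le L$ and $k\le B$. In window $(j,k)$, column $\gamma$ equals $(b_\gamma,Z_\gamma)$ if $\pi_j(\gamma)=k$, and is zero otherwise. For a vector whose content in window $(j,\pi_j(\gamma))$ is $(v_1,v_2)$, define the $j$-th pair of $\gamma$ by

$$\ell=\langle v_1,b_\gamma\rangle,\qquad V=2\beta\|v_2\|_1. \tag{9}$$

All columns have the same norm, which is at most $\sqrt{2L}$. We divide $M$ by this number and multiply the pairs by it. This changes none of the values $\ell(My)$ and $V(My)$, and we may take $H_0=\sqrt{2P}$.

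For an $n$-sparse $y$, define the *load* of window $(j,k)$ as $\sum_{\delta:\pi_j(\delta)=k}|y_\delta|$. For the window used in (9), Fact 2 gives

$$\beta\cdot\text{load}\le V(My)\le2\beta\cdot\text{load}.$$

If $y_\gamma=0$, then $|\ell(My)|\le\beta\cdot\text{load}$. Also $\ell(M_\gamma)=1$ and $V(M_\gamma)=2\beta$. This proves (a).

For (b), observe that all $L$ windows of a blocked index $\gamma$ have load greater than $16\sqrt n\,|x_\gamma|$. List the blocked magnitudes as $a_1\ge a_2\ge\cdots$ and fix $i$. For each $j$, the loads sum to $\|x\|_1\le\sqrt n\|x\|$. So for each $j$ at most

$$u=\Big\lfloor\frac{\|x\|}{16a_i}\Big\rfloor$$

windows have load greater than $16\sqrt n\,a_i$. The first $i$ blocked indices use only such windows, so $u\ge1$. Also $u\le\sqrt n/8$, since $a_i\ge\|x\|/(2\sqrt n)$. Lemma 3 gives $i<5u$, and hence $a_i<5\|x\|/(16i)$. Therefore

$$\sum_ia_i^2\le\frac{25}{256}\cdot\frac{\pi^2}6\,\|x\|^2<\frac14\|x\|^2.$$

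Lemma 2 now applies. Since (7) forces $n\le P$, the tests have norm at most $16\sqrt{nP}\le16P$. □

## 5 HRP with Quadratic Phase Dictionaries

An atom with only one family cannot avoid a crowded window by turning to another. We therefore need a pattern of interference that no set of $n$ atoms can overload. Quadratic phases in five variables provide one, because most pairs of them are exactly orthogonal. Such vectors are familiar from Delsarte–Goethals frames [2]. The property needed here concerns the absolute values of their inner products, and is proved in Appendix A.

**Lemma 4.** *There is $c\in(0,1/288]$ such that the following holds for every sufficiently large prime $q$, every $n\le cq^3$ and $N=n^2$. There are unit vectors $b_1,\dots,b_N\in\mathbb R^{4q^5}$ and a graph on $\{1,\dots,N\}$, with $O(Nq^5)$ edges and adjacency matrix $J$, such that*

$$|\langle b_\gamma,b_\delta\rangle|\le q^{-2}J_{\gamma\delta}\qquad(\gamma\ne\delta),$$

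*and every principal submatrix of $J$ of order at most $n$ has norm at most $q^2/32$.*

**Theorem 2.** *For every sufficiently large $n$, there is a dictionary of $n^2$ atoms in dimension $P=O(n^{5/3}\log n)$, with one family per atom, on which HRP resolves $n$ atoms. The coherence is at most $1/4$, and the tests have norm at most $16P$.*

**Proof.** Choose a prime $q$ with $cq^3/8\le n\le cq^3$, and apply Lemma 4. Take $A$ from Fact 1 with $s=2n$ and $\varepsilon=1/q$. It has $O(q^5\log n)$ rows. Let $\Theta$ be the matrix of Fact 3 in that dimension, and put $M_\gamma=(b_\gamma,A_\gamma)/\sqrt2$. At a vector $(v_1,v_2)/\sqrt2$, define

$$\ell=\langle v_1,b_\gamma\rangle,\qquad V=\frac1{q^2}\max_T\sum_{\delta\in T}|\langle v_2,A_\delta\rangle|+\frac{2\sqrt n}{q^3}\|\Theta v_2\|_1, \tag{10}$$

where $T$ ranges over sets of at most $n$ neighbors of $\gamma$. For large $q$ we may take $H_0=\sqrt2$.

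Let $y$ be $n$-sparse and $|T|\le n$. Facts 1 and 3 give

$$\sum_{\delta\in T}|\langle Ay,A_\delta\rangle-y_\delta|\le\frac{\sqrt n}q\|y\|,\qquad\tfrac12\|y\|\le\|\Theta Ay\|_1\le4\|y\|.$$

Writing $|y|$ for the vector of absolute values, we obtain

$$q^{-2}(J|y|)_\gamma\le V(My)\le q^{-2}(J|y|)_\gamma+9q^{-3}\sqrt n\,\|y\|. \tag{11}$$

If $y_\gamma=0$, the left side bounds $|\ell(My)|$. Taking $y$ to be the coordinate vector at $\gamma$ gives $V(M_\gamma)\le9q^{-3}\sqrt n\le1/2$. This proves (a).

For (b), let $V_\gamma$ denote the seminorm of $\gamma$. By (11) and Lemma 4,

$$\Big(\sum_{\gamma:\,x_\gamma\ne0}V_\gamma(Mx^{(\gamma)})^2\Big)^{1/2}\le\Big(\frac1{32}+\frac{9n}{q^3}\Big)\|x\|\le\frac{\|x\|}{16}.$$

A blocked index has $x_\gamma^2<64V_\gamma(Mx^{(\gamma)})^2$. The blocked indices therefore carry at most $\|x\|^2/4$, and Lemma 2 applies. □

## 6 The Limit of HRP

The converse rests on convexity. Some family responds to a non-negligible share of random sparse signals, and hence to everything in their convex hull. We show that this hull contains a sparse signal from which the atom is absent.

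### 6.1 Convex Hulls of Sparse Signals

The proof of the next lemma works one coordinate at a time with the chain rule for relative entropy. This follows Marton's coupling method [15] and its barycentric form [9]. Here the aim is exact agreement in most coordinates rather than a small distance.

**Lemma 5.** *Let $0<p\le1/4$. Let $\xi\in\{-1,0,1\}^N$ have independent entries, equal to each of $\pm1$ with probability $p$. Suppose $E\subset\{-1,0,1\}^N$ and $\Pr(\xi\in E)\ge e^{-t}$. For every $v\in\mathbb R^N$ there is a point $d$ in the convex hull of $E$ with*

$$\#\{\delta:d_\delta\ne v_\delta\}\le2pN+\frac{16t}p+\frac{16\|v\|^2}{p^2}. \tag{12}$$

**Proof.** Let $\nu$ be the law of $\xi$ conditioned on $E$. Let $\nu_\delta(\cdot|h)$ be the conditional law of coordinate $\delta$ given the history $h$ of earlier coordinates. Let $\kappa_\delta(h)$ be its relative entropy with respect to the unconditioned law of $\xi_\delta$. The chain rule gives $\sum_\delta\mathbb E_\nu\kappa_\delta\le t$.

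We construct a random measure $\nu'$ by choosing its conditional laws $\nu'_\delta$ in order. Given the earlier choices, the expectation of $\nu'_\delta(\cdot|h)$ will be $\nu_\delta(\cdot|h)$ for every $h$. Consequently $\nu'$ has expectation $\nu$, and is supported on $E$ almost surely.

At stage $\delta$, the law of $h$ under $\nu'$ is already fixed. Let $\bar\kappa_\delta$ be the average of $\kappa_\delta$ under that law, so that $\sum_\delta\mathbb E\bar\kappa_\delta\le t$. If $\bar\kappa_\delta>p/16$ or $|v_\delta|>p/4$, call the stage exceptional and set $\nu'_\delta=\nu_\delta$. The expected number of exceptional stages is at most $16t/p+16\|v\|^2/p^2$.

Consider any other stage. For each $h$, remove mass $2p$ from $\nu_\delta(\cdot|h)$, taking it from the lowest values first, and renormalize. Call the result $\nu^+(\cdot|h)$. With $a_\pm=\nu_\delta(\pm1|h)$, its mean is at least

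$$a_+-2\max(a_--2p,0).$$

Put $k_\pm=(\sqrt{a_\pm}-\sqrt p)^2$. Relative entropy dominates the sum of squared differences of square roots, so $k_++k_-\le\kappa_\delta(h)$. Moreover,

$$a_+\ge p/2-k_+,\qquad a_-\le2p+2k_-.$$

The mean of $\nu^+(\cdot|h)$ is thus at least $p/2-4\kappa_\delta(h)$, and its average over $h$ is at least $p/4$. Removing mass from the highest values instead gives $\nu^-$, with average mean at most $-p/4$.

Some mixture $\nu^0$ of $\nu^+$ and $\nu^-$ has average mean exactly $v_\delta$. Since $(1-2p)\nu^0\le\nu_\delta$, we can write $\nu_\delta=(1-2p)\nu^0+2p\nu^1$ for a conditional law $\nu^1$. Choose $\nu'_\delta=\nu^0$ with probability $1-2p$, and $\nu'_\delta=\nu^1$ otherwise.

Let $d$ be the mean of $\nu'$. It lies in the convex hull of $E$. Later stages do not alter the law of earlier coordinates, so $d_\delta=v_\delta$ whenever $\nu^0$ was chosen. The expected number of mismatches is at most the right side of (12), and some outcome does at least as well. □

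### 6.2 Faithful Pursuit

The following bound assumes nothing about coherence, conditioning or the size of the families.

**Theorem 3.** *Suppose a dictionary in $\mathbb R^P$ has at least $2P$ atoms and at most $L$ families per atom. If HRP is $n$-faithful, then*

$$n\le C\big(P^{2/3}+\sqrt{P\log L}\big). \tag{13}$$

**Proof.** Faithfulness passes to subdictionaries, so assume $N=2P$. No nonzero $n$-sparse vector lies in the kernel of $D$, so $n\le P$. Let $\xi$ be as in Lemma 5, with $p=n/(4N)$.

We first choose amplitudes for which every atom has a chance to respond. For $w$ in the probability simplex $\Delta\subset\mathbb R^N$, put $f_w=\sum_\delta w_\delta\xi_\delta g_\delta$. Let $O_\gamma$ be the set of $w\in\Delta$ for which

$$\Pr\big(\xi\text{ is }n\text{-sparse and }S(f_w,I)\ne0\text{ for some family }I\text{ of }g_\gamma\big)\ge p/N.$$

This set is relatively open, because $S$ is continuous and $\xi$ takes finitely many values. By faithfulness, it misses the facet $w_\gamma=0$.

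The sets $O_\gamma$ cover $\Delta$. Indeed, pick $\delta$ with $w_\delta>0$. By Markov's inequality, with probability at least $2p(1-2pN/n)=p$ we have $\xi_\delta\ne0$ and $\xi$ is $n$-sparse. On this event some atom responds.

By compactness, the closed sets $\{w:\operatorname{dist}(w,\Delta\setminus O_\gamma)\ge\varepsilon\}$ still cover $\Delta$ for some $\varepsilon>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [13] implies that closed sets covering $\Delta$, of which the $\gamma$-th misses the facet $w_\gamma=0$, have a common point. Fix such a point $w$.

Next we choose an atom that can be imitated by the others. The orthogonal projection $\Pi$ onto the kernel of $D\operatorname{diag}(w)$ has trace at least $N/2$. Choose $\gamma$ with $\Pi_{\gamma\gamma}\ge1/2$, and let $z$ be column $\gamma$ of $\Pi$ divided by $\Pi_{\gamma\gamma}$. Then $z$ lies in that kernel, $z_\gamma=1$, and $\|z\|^2\le2$.

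Since $w\in O_\gamma$, there are a family $I$ of $g_\gamma$ and signs $\sigma,\tau$ such that

$$E=\{\xi:\ \sigma S(f_w,I)>0,\ \xi_\gamma=\tau\}$$

has probability at least $e^{-t}:=p/(4NL)$. Apply Lemma 5 with $v=\tau z$, and set $x=\operatorname{diag}(w)(d-v)$. Then $x_\gamma=0$. On the other hand $Dx=D\operatorname{diag}(w)d$, so convexity gives $\sigma S(Dx,I)>0$. By faithfulness, $x$ has more than $n$ nonzero entries. Thus (12) gives

$$n<\frac n2+\frac{64tN}n+\frac{512N^2}{n^2}.$$

Either $n^2<256tN$ or $n^3<2048N^2$. Since $t\le\log(64P^2L)$ and $\sqrt{P\log(64P^2)}\le CP^{2/3}$, this proves (13). □

Theorems 1 and 3 together determine the exponent.

**Corollary 1.** *Let $P$ be large and $\lceil2\log_2P\rceil\le L\le\exp(P^{1/3})$. Let $n^*$ be the largest $n$ for which HRP is $n$-faithful on some dictionary of $P^2$ atoms in $\mathbb R^P$ with at most $L$ families per atom. Then*

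$$\frac{P^{2/3}}{C\log^{4/3}P}\le n^*\le CP^{2/3}.$$

**Proof.** For the lower bound, apply Theorem 1 with $N=P^2$ and $\lceil\log_2N\rceil$ families, and pad with zeros. The upper bound is (13). □

On suitable dictionaries of this size, BP recovers order $P/\log P$ atoms. By (13), faithful HRP can reach that level only if $\log L$ is at least of order $P/\log^2P$.

### 6.3 Exact Maximization

One might hope to do better by letting absent atoms respond, as long as they never rank first. For separated atoms and tests with polynomial sensitivity to noise, this gains at most logarithmic factors.

**Theorem 4.** *Fix $0\le\mu<1$ and $a\ge1$. There are constants $C_1,C_2$, depending only on $\mu$ and $a$, with the following property. Let $P\ge2$. Suppose the dictionary contains at least $C_1P\log P$ atoms with coherence at most $\mu$, each atom has at most $L$ families, and all tests have norm at most $P^a$. If HRP is $n$-selective, then*

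$$n\le C_2\big(P^{2/3}\log^{4/3}P+\sqrt{P\log P\,\log L}\big).$$

**Proof.** All indices below refer to $N=\lceil C_1P\log P\rceil$ of the separated atoms. As before, $n\le P$, and we may assume $n\ge3$. Put $p=n/(8N)$ and $\sqrt\varepsilon=(1-\mu)/(8P^a)$.

*Removing large correlations.* For a set $T$, let $\tilde g_\delta$ be the component of $g_\delta$ orthogonal to the atoms of $T$. Start with $T=\emptyset$. While some $\gamma$ has $\sum_\delta\langle g_\gamma,\tilde g_\delta\rangle^2>1/p$, add it to $T$. Each addition lowers $\sum_\delta\|\tilde g_\delta\|^2$ by more than $1/p$, so the process ends with $|T|\le pN=n/8$.

For a nonempty $U$ disjoint from $T$, put $F(\xi)=\sum_{\delta\in U}\xi_\delta\tilde g_\delta$, with $\xi$ as in Lemma 5 but indexed by $U$. Each $\langle F(\xi),g_\gamma\rangle$ is a sum of independent centered terms bounded by $1$, with variance at most $2$. By Bernstein's inequality, all $N$ of them have modulus at most $\Lambda=C\log N\ge1$, except with probability at most $p/2$.

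With probability at least $p$, a given entry of $\xi$ is nonzero and fewer than $n/2$ others are. Then $F(\xi)$ has a nonzero $n$-sparse expansion on $T$ and the support of $\xi$. One of these atoms has nonzero similarity. It is not in $T$, because $F(\xi)$ is orthogonal to the atoms of $T$. Hence there are $\gamma=\gamma(U)\in U$, a family $I$ of $g_\gamma$ and signs $\sigma,\tau$ such that

$$E(U)=\big\{\xi:\ \sigma S(F(\xi),I)>0,\ \ \xi_\gamma=\tau,\ \ \max_\delta|\langle F(\xi),g_\delta\rangle|\le\Lambda\big\}$$

has probability at least $e^{-t}:=p/(8NL)$.

*Finding an atom that can be imitated.* Let $U_0$ be the complement of $T$, and let $U_{i+1}=U_i\setminus\{\gamma(U_i)\}$ for $i<k=\lfloor N/2\rfloor$. Put $\Sigma_i=\varepsilon\,\mathrm{Id}+\sum_{\delta\in U_i}g_\delta g_\delta^\top$. If $C_1$ is large enough,

$$\det\Sigma_0/\det\Sigma_k\le(1+N/\varepsilon)^P\le2^k.$$

So for some $i$, with $U=U_i$ and $\gamma=\gamma(U)$,

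$$1+g_\gamma^\top\Sigma_{i+1}^{-1}g_\gamma=\det\Sigma_i/\det\Sigma_{i+1}\le2.$$

Put $u=\Sigma_{i+1}^{-1}g_\gamma$, $z_\delta=\langle g_\delta,u\rangle$ and $r=\varepsilon u$. Then

$$g_\gamma=\sum_{\delta\in U\setminus\{\gamma\}}z_\delta g_\delta+r,\qquad\|z\|^2+\|r\|^2/\varepsilon\le1.$$

*Producing a false selection.* Let $\lambda=4\Lambda/(1-\mu)$ and $s=\sigma\lambda+\tau$, so that $|s|\le2\lambda$. Apply Lemma 5 to $E(U)$, with $v_\gamma=\tau$ and $v_\delta=-sz_\delta$ for $\delta\ne\gamma$. The signal

$$f=F(d)+\sigma\lambda g_\gamma-sr$$

equals $\sum_{\delta\in U\setminus\{\gamma\}}(d_\delta-v_\delta)g_\delta$ plus a combination of the atoms of $T$. This expansion omits $g_\gamma$. Yet for all $h\in I$ and all $\delta\ne\gamma$,

$$\sigma\langle f,h\rangle>\lambda-2\lambda\sqrt\varepsilon P^a=\lambda\Big(1-\frac{1-\mu}4\Big),$$

$$|\langle f,g_\delta\rangle|\le\Lambda+\mu\lambda+2\lambda\sqrt\varepsilon\le\lambda\Big(1-\frac{1-\mu}2\Big).$$

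So $g_\gamma$ outranks every atom in the expansion, which must therefore have more than $n$ terms. By (12),

$$n<\frac n8+\frac n4+\frac{16t}p+\frac{16(1+4\lambda^2)}{p^2}.$$

Either $n^2\le CtN$ or $n^3\le C\lambda^2N^2$. Since $t\le\log(64N^2L)$ and $\lambda=O_{\mu,a}(\log P)$, the theorem follows. □

With $N=P^2$ and $P$ large, the dictionaries of Theorem 1 satisfy these hypotheses for $\mu=1/4$ and $a=2$. The exponent $2/3$ is therefore sharp in Theorem 4 as well.

## 7 Computational Complexity

The families of Sections 4 and 5 contain exponentially many tests, but they are never listed. By (8), a similarity is determined by three numbers: the correlation $\langle f,g_\gamma\rangle$, one value of $\ell$, and one value of $V$.

For Theorem 1, the pair (9) needs an inner product and an $\ell^1$ norm on one window. A full step takes $O(NLn\log N)$ arithmetic operations, which is $O(NP)$.

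For Theorem 2, store the vectors $\Theta A_\gamma$ and the numbers $\langle A_\gamma,A_\delta\rangle$ for the edges of the graph. At each step, compute $\Theta v_2$ and all correlations once, in $O(NP)$ operations. By linearity, the inputs to (10) at the point $f'-\ell(f')M_\gamma$ are then available in $O(P+\deg\gamma)$ operations. The maximum in (10) is a sum of at most $n$ largest entries of a list, and is found by linear-time selection. The graph has $O(NP)$ edges, so a step again takes $O(NP)$ operations.

In both cases, a step has the same order of cost as an MP step whose correlations are computed directly. By (6), $O(n\log(1/\varepsilon))$ steps give relative coefficient error $\varepsilon$.

## 8 Conclusion

On designed dictionaries of polynomial size, with logarithmically many families per atom, HRP extracts about $P^{2/3}$ features of arbitrary signs and amplitudes without introducing a false one. No dictionary with at least $2P$ atoms allows faithful HRP a larger order, unless the number of families exceeds $\exp(P^{1/3})$. Convexity accounts for both statements. It lets a family express an error bound, and it also forces the family to accept averages of the signals that it accepts.

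For a single family per atom, Theorems 2 and 3 place the exponent between $3/5$ and $2/3$. Its exact value is not determined here.

## A Interference Between Quadratic Phases

This appendix proves Lemma 4. Let $\Omega$ be the set of the $q^{15}$ symmetric $5\times5$ matrices over $\mathbb F_q$. Let $\psi(s)=e^{2\pi is/q}$, and let $\chi$ be the quadratic character, with $\chi(0)=0$. We use two classical facts.

* For $a\ne0$, the average of $\psi(as^2)$ over $s\in\mathbb F_q$ is $\chi(a)\omega$, where $\omega^2=\pm1/q$.
* The matrices of rank $r\ge1$ in $\Omega$ form two congruence classes. Each has size within constant factors of $q^{r(5-r)+r(r+1)/2}$. For $r=1,\dots,5$ the exponents are $5,9,12,14,15$.

**The vectors.** Fix a nonsquare $t_0$. For $X\in\Omega$, define

$$b_X(u,t)=(2q^5)^{-1/2}\,\psi(t\,u^\top Xu),\qquad u\in\mathbb F_q^5,\quad t\in\{1,t_0\},$$

and regard $b_X$ as a unit vector in $\mathbb R^{4q^5}$. If $X-Y$ has rank $r$, diagonalization shows that the Hermitian inner product of $b_X$ and $b_Y$ is $\pm\frac12(1+(-1)^r)\omega^r$. This number is real, so it is also their real inner product. It is zero for $r=3,5$ and has modulus $q^{-2}$ for $r=4$.

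Let $K(X,Y)=1$ if $\det(X-Y)=0$, and $K(X,Y)=0$ otherwise. We have shown that

$$|\langle b_X,b_Y\rangle|\le q^{-2}K(X,Y)\quad\text{whenever }\operatorname{rank}(X-Y)\ge3. \tag{14}$$

**The spectrum of $K$.** As an operator for the uniform probability on $\Omega$, $K$ is a convolution, with eigenvalues

$$\lambda_Q=\mathbb E_X\big[\mathbf 1_{\det X=0}\,\psi(\operatorname{tr}QX)\big],\qquad Q\in\Omega.$$

The determinant is a nonzero polynomial of degree five, so $\lambda_0\le5/q$. The eigenvalues are constant on congruence classes, and $\sum_Q|\lambda_Q|^2=\lambda_0$ by Parseval's identity. The class sizes then give $|\lambda_Q|\le Cq^{-5}$ when $Q$ has rank at least two.

For rank one, we may assume $\operatorname{tr}QX=tX_{11}$ with $t\ne0$. Write

$$X=\begin{pmatrix}X_{11}&y^\top\\ y&Y\end{pmatrix}.$$

If $\det Y=0$, then $\det X$ does not depend on $X_{11}$, and averaging over $X_{11}$ gives zero. Otherwise $X$ is singular exactly when $X_{11}=y^\top Y^{-1}y$. Averaging over $X_{11}$ and $y$ gives

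$$\lambda_Q=q^{-1}\omega^4\,\mathbb E\chi(\det Y)=q^{-3}\,\mathbb E\chi(\det Y).$$

The average of $\chi(\det Y)$ over $Y_{11}$ vanishes unless the complementary minor is zero, which has probability at most $3/q$. Altogether,

$$\lambda_0\le5/q,\qquad|\lambda_Q|\le Cq^{-4}\quad(Q\ne0). \tag{15}$$

**A sampling estimate.** Draw $X_1,\dots,X_{2N}$ independently and uniformly from $\Omega$. Let $m$ be the uniform measure on $\Omega$ of total mass $2N$. Define

$$\mathcal F=\Big\{\sum_Yc_YK(\cdot,Y):\ c_Y\ge0,\ \sum_Yc_Y\le\sqrt n\Big\},$$

$$\mathcal W=\Big\{w\ge0:\ \int w\,dm\le\sqrt n,\ \int w^2\,dm\le1\Big\},\qquad\rho(F)=\max_{w\in\mathcal W}\int wF\,dm.$$

We claim that, with probability at least $1-1/q$,

$$\sum_iu_iF(X_i)\le C\rho(F)+C\sqrt n\log^{3/2}q \tag{16}$$

for all $F\in\mathcal F$ and all nonnegative $n$-sparse unit vectors $u$. The proof uses Maurey's empirical approximation, as in [19].

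Let $\theta\in[1,\sqrt n]$ be a power of two. Each $F\in\mathcal F$ is a convex combination of zero and the functions $\sqrt nK(\cdot,Y)$. By Hoeffding's inequality and a union bound over $\Omega$, it lies uniformly within $\theta/4$ of an average $F'$ of $\lceil Cn\theta^{-2}\log q\rceil$ of these functions. There are at most $\exp(Cn\theta^{-2}\log^2q)$ such averages, and

$$\{F\ge\theta\}\subset\{F'\ge3\theta/4\}\subset\{F\ge\theta/2\}.$$

A binomial variable exceeds twice its mean plus $s$ with probability at most $e^{-s}$. Apply this to the number of samples in each middle set, and take a union bound. With probability at least $1-1/q$, for all $F$ and $\theta$,

$$\#\{i:F(X_i)\ge\theta\}\le2\,m\{F\ge\theta/2\}+Cn\theta^{-2}\log^2q. \tag{17}$$

Fix $F\ne0$. Put $\rho=\rho(F)$, $\theta_0=\rho/\sqrt n$ and $G=\int_{F>\theta_0}F^2\,dm$. Then $G\le\rho^2$. Otherwise the function $w=(\rho/G)F\mathbf 1_{F>\theta_0}$ would satisfy both integral constraints of $\mathcal W$ strictly and have $\int wF\,dm=\rho$, so a slightly larger multiple would contradict the definition of $\rho$.

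Let $\theta_1$ be the least of $1,2,4,\dots$ exceeding $2\theta_0$. Then $\theta_1\le1+4\theta_0$. Since $F\le\sqrt n$, multiplying (17) by $4\theta^2$ and summing over $\theta\ge\theta_1$ gives

$$\sum_{i:\,F(X_i)\ge\theta_1}F(X_i)^2\le CG+Cn\log^3q.$$

The remaining indices contribute at most $\sqrt n\,\theta_1\le\sqrt n+4\rho$ to the left side of (16). The Cauchy–Schwarz inequality now proves the claim.

**The graph.** Assume (16), and let $u$ be a nonnegative $n$-sparse unit vector. Apply (16) to $F=\sum_ju_jK(\cdot,X_j)\in\mathcal F$, and let $w$ attain $\rho(F)$. Then $\rho(F)=\sum_ju_jF_w(X_j)$, where $F_w=\int w(Y)K(\cdot,Y)\,dm(Y)$ also belongs to $\mathcal F$. A second application of (16), followed by (15), gives

$$\begin{aligned}\sum_{i,j}u_iu_jK(X_i,X_j)&\le C\max_{w,w'\in\mathcal W}\iint w(X)K(X,Y)w'(Y)\,dm\,dm+C\sqrt n\log^{3/2}q\\ &\le C\Big(\frac nq+\frac N{q^4}+\sqrt n\log^{3/2}q\Big).\end{aligned}$$

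Since $n\le cq^3$ and $N\le c^2q^6$, this is at most $q^2/32$ for small $c$ and large $q$. Put $J_{ij}=K(X_i,X_j)$ for $i\ne j$, and $J_{ii}=0$. The norm of a nonnegative symmetric matrix is the maximum of its quadratic form over nonnegative unit vectors. So $J$ has the required bound on principal submatrices.

The expected number of edges is at most $CN^2/q\le CNq^5$. The expected number of pairs with $\operatorname{rank}(X_i-X_j)\le2$ is at most $CN^2q^{-6}$, which is at most $N/4$ for small $c$. By Markov's inequality, some sample satisfies (16), has $O(Nq^5)$ edges, and has at most $N$ such pairs. Delete one member of each such pair, and keep $N$ of the remaining indices. By (14), the corresponding vectors $b_{X_i}$ satisfy Lemma 4. □
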